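# Fair Scores on the Record: How Many Times Can Calibration and Equal Error Rates Be Reconciled?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Vijaykumar showed that a calibrated risk score can lead a rational decision-maker to equal error rates across groups. We ask how often this can be repeated when decision-makers with different cutoffs each see the scores issued before. We characterize all attainable sequences of error rates and show that any imperfect data set eventually fails. Suppose the groups' base rates differ by $\Delta$ in log-odds, and let $\varepsilon$ be the least sum of false positive and false negative rates among equal error rate classifiers. The number of decision-makers who can be guaranteed fair scores is at most $(27+o(1))\log^2(1/\varepsilon)/\Delta^3$ as $\Delta,\varepsilon\to0$, and some data sets attain this bound. We also give an algorithm that minimizes the decision-makers' losses. For $\Delta\le1$, serving $n\ge3$ of them multiplies loss by $\exp\Theta\big((n\Delta^3)^{1/3}+(n\Delta^3)^{1/2}\big)$ in the worst case.

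## 1 Introduction

A risk score often outlives the decision it was made for. The assessment prepared for a bail hearing may be read again at sentencing, and a lender may see the scores that accompanied an applicant's earlier loans. Each new reader weighs errors differently, and each can use everything in the file.

Reich and Vijaykumar [18] studied the first of these decisions. Earlier work had shown that no imperfect score or classifier is both calibrated and equal in its error rates when base rates differ [6, 14, 17]. They found that a calibrated *score* can nevertheless induce a *classification* with equal error rates, and they determined exactly when.

Their construction depends on controlling what the decision-maker learns. A second decision-maker, with a different cutoff, generally needs a second score. If she also sees the first, the provider cannot take back what it has disclosed, and can restore equal error rates only by disclosing more. Its supply of information is limited. We ask how long that supply lasts.

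We show that each schedule of cutoffs forces a least amount of disclosure, which can be computed by drawing one chord per decision-maker across a concave curve. We then find how fast this disclosure can grow. Under the worst schedule of $n$ cutoffs, the file must predict the outcome with error about $\exp(-\sqrt{n\Delta^3/27})$. The impossibility therefore returns for every imperfect data set. It returns slowly, however. While $n$ is small compared with $\Delta^{-3}$, decision-makers who find the data useful can all be served with little added loss.

Section 2 characterizes the feasible error rates and the growth of disclosure. Section 3 gives the algorithm, its worst-case loss, and extensions. Section 4 works through numerical examples. The longer proofs are in the appendix.

### 1.1 Related Work

The closest work is [18], which builds on the geometry of Hardt et al. [12]. Its feasibility results are the case $n=1$ of our Theorem 2 and Corollary 4. Other studies of calibrated scores and the decisions based on them, including recent ones, also concern a single release [2, 4, 10]. Dwork and Ilvento [9] show that fairness can fail under composition. Kannan et al. [13] prove an impossibility for rational employers with an interval of cutoffs, in a Gaussian model of admissions and grades. We know of no earlier bound on the number of fair scores that can be released in sequence.

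Our tools come from other fields. We compare signals using Blackwell's theorem [3], drawn as cost curves [7]. The chord operation is the balayage step of Chacon and Walsh [5]. It is also the "extreme move" with which Paterson et al. [15] bounded the overhang of a stack of blocks; see also [11, 16].

Our upper bound adapts the comparison of spread and second moment in [15], and the exponent $1/3$ is the one found there. Our intervals have a fixed ratio of endpoints, where theirs have a fixed length. This produces a second regime, with exponent $1/2$. To our knowledge that regime is new, as are the corner count and the overlapping schedule that determine its constant.

Finally, each chord resembles a bounded-range mechanism in differential privacy [8]. Independent messages of that kind can drive prediction error down exponentially in $n$. Here only individuals near the current cutoff need a new message, which is why $\sqrt n$ appears instead.

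## 2 Theoretical Results

### 2.1 Formal Setting

An individual has an outcome $Y\in\{0,1\}$, features $X\in\mathbb R^d$, and a group $A\in\{H,L\}$. The base rates $\mu_A=\mathbb E[Y\mid A]$ satisfy $0<\mu_L<\mu_H<1$. Write
$$\beta_A=\frac{\mu_A}{1-\mu_A},\qquad \Delta=\log\frac{\beta_H}{\beta_L}.$$

Decision-makers $t=1,\dots,n$ act in order. Decision-maker $t$ loses $k_t>0$ from a false positive and $1$ from a false negative, so her cutoff is $\bar p_t=k_t/(1+k_t)$. The list of cutoffs is the *schedule*. Until Section 3.4.3 the provider knows it in advance.

The provider computes scores $\hat p_1,\dots,\hat p_n$ from $(X,A)$ and independent randomness. Decision-maker $t$ sees $A$ and the *file* $(\hat p_1,\dots,\hat p_t)$. We call the sequence *fair* if, for every $t$,
$$\mathbb E[Y\mid A,\hat p_1,\dots,\hat p_t]=\hat p_t,\tag{1}$$
$$\hat y_t=\mathbb 1\{\hat p_t\ge\bar p_t\}\ \text{ is independent of }A\text{ given }Y.\tag{2}$$
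For $n=1$ these are the criteria of [18]. Condition (1) makes it optimal to apply a group-blind cutoff to the newest score. Any other way of informing rational readers of a growing file reduces to this one, since their posterior beliefs satisfy (1).

Let $S$ be the set of pairs $(x,y)$ of false positive and false negative rates attained by randomized classifiers of $(X,A)$ with equal error rates. This set is compact and convex, and it contains $(0,1)$ and $(1,0)$; see [12]. The *error of the data* is
$$\varepsilon=\min_{(x,y)\in S}(x+y).$$
It vanishes only when $Y$ can be predicted perfectly.

### 2.2 Relation to Impossibility Results

The classical impossibility results have two exceptions, equal base rates and perfect prediction. The same two exceptions govern how long the reconciliation in [18] can last.

For $0<\varepsilon<1$, let $N(\varepsilon,\Delta)$ be the supremum of all $n$ such that some population with error $\varepsilon$ and gap $\Delta$ admits a fair sequence for every schedule of length $n$.

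**Theorem 1.** *$N(\varepsilon,\Delta)$ is finite for all $\varepsilon,\Delta>0$. As $\varepsilon$ and $\Delta$ tend to zero, at any relative rate,*
$$N(\varepsilon,\Delta)=(1+o(1))\,\frac{27}{\Delta^3}\log^2\frac1\varepsilon .$$

The proof is completed in Section 2.4. The upper bound holds even though the provider knows the schedule and may treat the groups differently. The bound is attained by *erasure data*, whose features reveal $Y$ with probability $1-\varepsilon$, independently of $(Y,A)$, and otherwise reveal nothing.

### 2.3 Necessary and Sufficient Conditions

We first represent classifiers by lines and signals by concave curves. We then describe all feasible error rates and reduce their existence to one comparison of curves.

#### 2.3.1 Cost Lines and Curves

A classifier with error rates $(x,y)$ has the *cost line* $\ell(\lambda)=x\lambda+y$, for $\lambda>0$. Its expected loss to decision-maker $t$ on group $A$ is $\mu_A\,\ell(k_t/\beta_A)$. The two groups thus mark the endpoints of her *window*
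$$W_t=[u_t,v_t]=[k_t/\beta_H,\ k_t/\beta_L].$$
Every interval $[u,e^\Delta u]$ is the window of some cutoff. With $\mu=\mathbb E Y$, her loss on the whole population is $\mu\,\ell(\lambda_t)$, where $\lambda_t=k_t(1-\mu)/\mu\in W_t$.

We index the constant classifiers as $\hat y_{-1}=0$ and $\hat y_0=1$, with lines $\ell_{-1}=1$ and $\ell_0=\lambda$. Their minimum is $U_0(\lambda)=\min(1,\lambda)$.

A *curve* is a concave function $U$ on $(0,\infty)$ with $0\le U\le U_0$. It is nondecreasing and $U(\lambda)/\lambda$ is nonincreasing, so
$$U(\lambda)\ge U(\lambda')\,U_0(\lambda/\lambda')\qquad\text{for all }\lambda,\lambda'>0.\tag{3}$$
The data are summarized by the curve $U^*(\lambda)=\min_{(x,y)\in S}(x\lambda+y)$. Thus $U^*(1)=\varepsilon$, and erasure data have $U^*=\varepsilon U_0$.

The curve of a signal is the lower envelope of the cost lines of all classifiers based on it. If the signal takes finitely many values $z$, with probabilities $q_0(z)$ and $q_1(z)$ given $Y=0$ and $Y=1$, its curve is
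$$\sum_z\min\{\lambda q_0(z),\,q_1(z)\}.$$
The corners of this curve are the positive, finite likelihood ratios $q_1(z)/q_0(z)$.

Every piecewise linear curve with finitely many corners arises in this way. A corner at $\lambda$ where the slope drops by $d$ becomes a value with $(q_0,q_1)=(d,\lambda d)$. The remaining probability goes to two values that reveal $Y$.

We use Blackwell's theorem for two hypotheses [3]: *if the curve of a signal $Z$ lies weakly above that of $Z'$, then a signal with the same conditional laws as $Z$ can be generated from $Z'$ by a randomization that does not depend on $Y$.*

#### 2.3.2 The Feasibility Region

A file has exponentially many possible decision histories, and (1) constrains each of them. Pairwise comparisons turn out to be enough: no decision-maker may prefer an earlier one's classifications, on either group.

**Theorem 2.** *Pairs $(x_t,y_t)$, $t=1,\dots,n$, with cost lines $\ell_t$, are the error rates of a fair sequence if and only if for every $t$:*

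1. *$(x_t,y_t)\in S$;*
2. *for each $-1\le s<t$, either $\ell_t=\ell_s$, or both $\ell_t(u_t)<\ell_s(u_t)$ and $\ell_t(v_t)\le\ell_s(v_t)$.*

*The scores can then be chosen so that the whole vector $(\hat y_1,\dots,\hat y_n)$ is independent of $A$ given $Y$.*

The strict inequality comes from accepting ties in (2). It is convenient to enlarge the windows to $W_t^\delta=[e^{-\delta}u_t,v_t]$. Condition 2 says exactly that, for some $\delta>0$,
$$\ell_t\le\ell_s\ \text{ on }W_t^\delta\qquad(1\le t\le n,\ -1\le s<t).\tag{4}$$

*Proof.* Consider a fair sequence. Condition 1 is immediate. Since $\hat y_s$ is a function of the file at time $t$, equation (1) gives
$$\mu_A\,(\ell_s-\ell_t)(k_t/\beta_A)=(1+k_t)\,\mathbb E\big[(\hat y_t-\hat y_s)(\hat p_t-\bar p_t)\mid A\big]\ge0 .$$
The integrand is nonnegative, and it is positive when $\hat y_s>\hat y_t$. Equality for $A=H$ therefore forces $\hat y_s\le\hat y_t$ almost surely in that group, so $x_s\le x_t$. Then $\ell_s-\ell_t$ vanishes at $u_t$, has nonpositive slope, and is nonnegative at $v_t$. It must be identically zero. This proves condition 2.

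Conversely, assume both conditions and put
$$V_t=\min_{-1\le s\le t}\ell_s .\tag{5}$$
Let $Z_t$ be a finite signal with curve $V_t$, and let $\Lambda_t$ be its likelihood ratio. We have $V_1\ge\dots\ge V_n\ge U^*$, and $U^*$ lies above the curve of $X$ within each group. By Blackwell's theorem we can generate $Z_n$ from $(X,A)$ with the same conditional laws in both groups. We then generate $Z_{n-1}$ from $Z_n$, and so on down to $Z_1$, without using $A$.

Set $\hat p_t=\mathbb P(Y=1\mid Z_t,A)$, whose odds are $\beta_A\Lambda_t$. Given $Z_t$, the earlier signals are independent of $(Y,A)$, so (1) holds.

The classification is $\mathbb 1\{\Lambda_t\ge u_t\}$ in group $H$ and $\mathbb 1\{\Lambda_t\ge v_t\}$ in group $L$. By (4), $V_t=\ell_t$ on $W_t^\delta$, so $\Lambda_t$ takes no value in $[u_t,v_t)$. The two rules are therefore the same function of $Z_t$. This rule is optimal for every $\lambda\in(u_t,v_t)$, so its cost line is $\ell_t$. Finally, $(Z_1,\dots,Z_n)$ is independent of $A$ given $Y$. ∎

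#### 2.3.3 The Least Informative File

For a compact interval $W\subset(0,\infty)$, the *cut* $C_W$ replaces a function on $W$ by its chord and leaves it unchanged elsewhere. Cuts are linear, preserve order, and fix affine functions. They take each curve to a weakly lower curve.

Cuts have a probabilistic meaning. Suppose $U(\lambda)=\mathbb E\min(\lambda,\Lambda)$. Whenever $\Lambda\in W$, move it to one of the endpoints by a mean-preserving step. This leaves the curve unchanged outside $W$ and makes it affine on $W$, so the new curve is $C_WU$.

Write $C_t^\delta$ for the cut on $W_t^\delta$, and define
$$U_t^\delta=C_t^\delta\cdots C_1^\delta U_0,\qquad U_t=U_t^0 .$$

**Lemma 3.**

*(a) For any fair sequence, the curves (5) satisfy $U^*\le V_t\le C_t^\delta V_{t-1}$ for all $t$ and all sufficiently small $\delta\ge0$.*

*(b) Let $V$ be a curve and let $\delta>0$. If $C_n^\delta\cdots C_1^\delta V\ge U^*$, there is a fair sequence with $\ell_t\le V$ on $W_t$ for every $t$.*

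Iterating (a), and applying (b) with $V=U_0$, gives a test for feasibility.

**Corollary 4.** *A fair sequence exists if and only if $U_n^\delta\ge U^*$ for some $\delta>0$. The condition $U_n\ge U^*$ is also necessary.*

Thus $U_n$ is the least information that a fair file can hold, up to ties. When $n=1$ and $u_1<1<v_1$, the chord joins $(u_1,u_1)$ to $(v_1,1)$. This is the cost line of the critical ROC point $(\breve\alpha_1,\breve\alpha_2)$ in [18].

### 2.4 The Rate of Disclosure

The value $U_n(1)$ is the least sum of error rates available to a reader of that file. We measure the disclosure that $n$ decision-makers can force by
$$M_n=\sup_{\text{schedules of length }n}\ \log\frac1{U_n(1)} .$$
This quantity depends only on $n$ and $\Delta$, and it is nondecreasing in $n$.

**Theorem 5.** *Let $\tau=n\Delta^3$ and $\kappa=\dfrac{4\Delta}3\log\dfrac{\cosh(\Delta/4)}{\cosh(\Delta/12)}$.*

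*(a) For all $n$ and $\Delta$,*
$$\frac{M_n^3}{M_n+4}\le\tau\,\min\Big\{\frac1{24},\frac{1+\Delta}{27}\Big\}.$$

*(b) If $K=\sqrt{\kappa n}-2\Delta$ is positive, then $M_n\ge K-\log(1+2K+\Delta)$.*

*(c) As $\Delta\to0$ and $\tau\to\infty$, $M_n=(1+o(1))\sqrt{\tau/27}$. For all $n\ge1$ and $\Delta\le1$, $M_n$ is within absolute constant factors of $\tau^{1/3}+\tau^{1/2}$.*

The constant reflects the shape of the hardest schedules. A cut creates at most two corners, so on average it can remove at most two. Our schedule uses windows that overlap their neighbors by one third on the log scale, so that a typical cut removes exactly two evenly spaced corners.

*Proof of Theorem 1.* If $M_n>\log(1/\varepsilon)$, some schedule has $U_n(1)<\varepsilon=U^*(1)$. By Corollary 4 it is infeasible for every population with error $\varepsilon$ and gap $\Delta$. Theorem 5(b) now shows that $N$ is finite.

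If $M_n<\log(1/\varepsilon)$, every schedule has $U_n(1)>\varepsilon$. By continuity, $U_n^\delta(1)>\varepsilon$ for small $\delta>0$. Then (3) gives $U_n^\delta\ge\varepsilon U_0$, so the schedule is feasible for erasure data.

For any fixed $0<\zeta<1$, apply these two observations and Theorem 5(c) with $n=\lfloor(1\pm\zeta)\,27\log^2(1/\varepsilon)/\Delta^3\rfloor$. ∎

## 3 A Loss-Minimizing Algorithm

The least informative file settles feasibility, but decision-makers want accurate classifications. As in [18], we choose error rates first and scores second.

### 3.1 Stage 1: Error Rate Optimization

Fix a margin $\delta>0$ and weights $w_t\ge0$.

> **Stage 1.** Minimize $\sum_t w_t\,\ell_t(\lambda_t)$ over $(x_t,y_t)\in S$, subject to $\ell_t\le\ell_s$ at both endpoints of $W_t^\delta$ for all $-1\le s<t$.

This convex program has $2n$ variables. It is a linear program when the Bayes score $\mathbb E[Y\mid X,A]$ takes finitely many values. By Theorem 2, its feasible sets increase to the full feasibility region as $\delta\downarrow0$. Its value therefore converges to the infimum over all fair sequences.

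### 3.2 Stage 2: Risk Score Construction

> **Stage 2.** Form the curves (5) and their signals. Draw $Z_n$ from $(X,A)$, then draw $Z_{n-1},\dots,Z_1$ in turn. At time $t$, release the score with odds $\beta_A\Lambda_t$.

The signal $Z_t$ has at most $t+3$ values. For a finite-valued Bayes score, each randomization is a stochastic matrix carrying one pair of conditional laws to the next, and can be found by linear programming. The proof of Theorem 2 shows that these matrices exist and that the scores attain the chosen rates.

### 3.3 The Worst-Case Loss

We compare each decision-maker's loss with $\mu\,U^*(\lambda_t)$. This is the loss of her best equal error rate classifier, with no calibration requirement and no other readers. The worst ratio lies between $e^{M_{n-2}}$ and $e^{M_n}$.

**Theorem 6.**

*(a) Let $R>e^{M_n}$, and suppose $R\,U^*\le U_0$ on every window. Then there is a fair sequence with $\ell_t\le R\,U^*$ on $W_t$ for every $t$. In particular, every decision-maker's loss is at most $R$ times her benchmark.*

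*(b) Let $n\ge3$ and $1\le R<e^{M_{n-2}}$. There are data for which every schedule of length $n$ is feasible, and a schedule on which every fair sequence gives some decision-maker more than $R$ times her benchmark loss.*

The hypothesis in (a) asks that the features improve on constant classifications by a factor $R$ at the cutoffs in use. Nothing else is assumed about the data or the schedule. When $n\Delta^3\le1$, Theorem 5 allows $R=1+O(n^{1/3}\Delta)$.

### 3.4 Available Extensions

#### 3.4.1 Relaxing the fairness criteria

The forced disclosure persists under small violations of (2).

**Proposition 7.** *Suppose (1) holds and, at each time, the groups' false positive rates differ by at most $\eta$, as do their false negative rates. Then within each group some classifier based on the final file has error rates summing to at most $U_n(1)+2n\eta$.*

#### 3.4.2 Cutoffs confined to an interval

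Reich and Vijaykumar accommodate an interval of cutoffs with one score that avoids the interval. Repeating that score serves any number of decision-makers. Up to ties, their condition is also necessary for doing so.

To see this, let $I$ be the union of the windows of a closed interval of cutoffs in $(0,1)$. Their device makes a single cut on $I$. Now cycle through finitely many of these windows whose interiors cover the interior of $I$. The curves $U_n$ decrease to a limit that is affine on each window, hence on $I$, and is unchanged elsewhere. This limit is $C_IU_0$. If every schedule in the interval is feasible, Corollary 4 gives $C_IU_0\ge U^*$.

#### 3.4.3 Cutoffs that are not known in advance

Our negative results remain valid when cutoffs are revealed one at a time. A positive result on the scale $\Delta^{-3}$ also remains, with a small disparity. If $\varepsilon<1$, convexity of $S$ gives a point with $x=y=1/(1+e^m)$ for some $m>0$.

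**Proposition 8.** *For such $m$, there is a policy that uses no future cutoffs and satisfies (1) exactly. On every schedule with $\tau=n\Delta^3\le10^{-4}$, each decision-maker's false positive and false negative rates differ across groups by at most $4\cdot2^{-m/(14\tau^{1/3})}$.*

This policy discloses very little and carries no guarantee like Theorem 6(a).

#### 3.4.4 More than two protected groups

Let $H$ and $L$ be the groups with the highest and lowest base rates, and let $S$ contain the error rates attainable in all groups. The signals in Theorem 2 have no likelihood ratio in $[u_t,v_t)$, so every intermediate group is classified by the same function of $Z_t$. The results therefore hold for any finite number of disjoint groups.

## 4 Numerical Examples

These examples are calculations from the theorems and use no new data.

### 4.1 A decision-maker who returns

Take base rates $1/3$ and $2/3$, and erasure data with $\varepsilon=0.6$. Consider the following schedule.

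| $t$ | Cutoff | Window | $U_t(1/2)$ | $U_t(1)$ | $U_t(2)$ |
|---|---|---|---|---|---|
| 1 | $1/2$ | $[1/2,2]$ | $1/2$ | $2/3$ | $1$ |
| 2 | $2/3$ | $[1,4]$ | $1/2$ | $2/3$ | $7/9$ |
| 3 | $1/3$ | $[1/4,1]$ | $7/18$ | $2/3$ | $7/9$ |
| 4 | $1/2$ | $[1/2,2]$ | $7/18$ | $14/27$ | $7/9$ |

Since $2/3>0.6$, the first three decision-makers can be served fairly. Since $14/27<0.6$, no fair sequence exists if the first returns for a second look. Order matters too: the same four cutoffs in the order $2/3,1/3,1/2,1/2$ give $U_4(1)=2/3$ and are feasible.

### 4.2 Recidivism and loan repayment

The base rates reported in [18] are $0.61$ and $0.49$ for not reoffending, and $0.93$ and $0.89$ for repayment. Both pairs give $\Delta$ just below $1/2$, so $M_n^3/(M_n+4)\le n/192$. Theorem 6(a) then permits $R=2$ for 13 decision-makers, $R=3$ for 49, and $R=10$ for 371, provided the features meet its hypothesis.

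## 5 Conclusion

When scores stay on file, each reconciliation of calibration and equal error rates uses up some of the provider's information. We have characterized the attainable error rates, found the sharp asymptotic number of decision-makers who can be guaranteed fair scores, and bounded the resulting loss from both sides. Our bounds do not give the exact constant for fixed $\Delta$ or for bounded $n\Delta^3$. We also leave open whether exact equality and the loss guarantee of Theorem 6 can be achieved without knowing the schedule.

## A Appendix

### A.1 Proof of Lemma 3

(a) Every $\ell_s$ lies above $U^*$, so $V_t\ge U^*$. By (4), $V_t$ is affine on $W_t^\delta$ for all small $\delta\ge0$. Hence $V_t=C_t^\delta V_t\le C_t^\delta V_{t-1}$.

(b) Let $V^{(t)}$ be the curve after $t$ cuts, and let $\ell_t=x_t\lambda+y_t$ be the line that agrees with it on $W_t^\delta$. Concavity gives $\ell_t\ge V^{(t)}\ge U^*$ everywhere. On $W_t^\delta$ we have $\ell_t=V^{(t)}\le V\le U_0$, and also $\ell_t\le V^{(s)}\le\ell_s$ for $1\le s<t$. Thus (4) holds.

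It remains to show that $(x_t,y_t)\in S$. Since $\ell_t\ge0$ on $(0,\infty)$, we have $x_t,y_t\ge0$. Since $(x_t+y_t)U_0\le\ell_t\le U_0$ on the window, $x_t+y_t\le1$.

Suppose $(x_t,y_t)\notin S$. Separation gives $a,b$ with
$$ax_t+by_t<\min_{(x,y)\in S}(ax+by)\le\min(a,b).$$
If $\min(a,b)\le0$, the left side is at least $\min(a,b)(x_t+y_t)\ge\min(a,b)$, a contradiction. So $a,b>0$, and then $\ell_t(a/b)<U^*(a/b)$, again a contradiction. Theorem 2 now supplies the fair sequence. ∎

### A.2 Proof of Theorem 5(a)

Fix a schedule and put $M=-\log U_n(1)$. We may assume $M>0$. We measure the area removed by the cuts in logarithmic coordinates. Let
$$h_t(z)=\log U_t(e^z),\qquad \theta_t=h_t' .$$
Each $U_t$ is positive and piecewise linear, and equals $U_0$ outside a compact subset of $(0,\infty)$. On a piece where $U_t=x\lambda+y$,
$$\theta_t=\frac{xe^z}{xe^z+y}\in[0,1],\qquad \theta_t'=\theta_t(1-\theta_t).\tag{6}$$

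The difference $D_t=h_{t-1}-h_t$ is continuous and nonnegative. It vanishes outside the interior of $I_t=\log W_t$, an interval of length $\Delta$. Define
$$a_t=\int D_t,\qquad b_t=\int(D_t')^2,\qquad a=\sum_ta_t=\int(h_0-h_n).$$

*Step 1: the total area is large.* The function $h_0-h_n$ is nonnegative, is 1-Lipschitz, and equals $M$ at $0$. Therefore
$$a\ge M^2.\tag{7}$$

*Step 2: a bound on $\sum b_t$.* Let $Q_t=\int\theta_t(1-\theta_t)$, so that $Q_0=0$. This quantity plays the role of the spread in [15]. We have $\theta_{t-1}=\theta_t+D_t'$ and $\int D_t'=0$. Since $\theta_t$ is smooth inside $I_t$, integration by parts and (6) give
$$Q_t-Q_{t-1}=b_t+2\int_{I_t}\theta_tD_t'=b_t-2\int_{I_t}\theta_t(1-\theta_t)D_t\ \ge\ b_t-\frac{a_t}2 .$$
Moreover, $h_n(z)=z$ far to the left and $h_n(z)=0$ far to the right. Hence
$$Q_n\le\int_{-\infty}^0(1-\theta_n)+\int_0^\infty\theta_n=2M .$$
Summing over $t$,
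$$\sum_tb_t\le2M+\frac a2.\tag{8}$$

*Step 3: the area removed by one cut.* Work in $L^2(I_t)$, and let $\xi(z)$ be $z$ minus the midpoint of $I_t$. Then $a_t=-\langle\xi,D_t'\rangle$ and $\|\xi\|^2=\Delta^3/12$, so $a_t\le\sqrt{\Delta^3b_t/12}$.

This bound improves when the cut removes few corners. The corners of $U_{t-1}$ divide $I_t$ into $r_t$ pieces, of lengths $d_1,\dots,d_{r_t}$. Let $\Pi$ be the orthogonal projection onto functions that are constant on each piece. Then
$$\|\Pi\xi\|^2=\frac{\Delta^3-\sum_id_i^3}{12}\le\frac{\Delta^3}{12}\big(1-r_t^{-2}\big).$$
On each piece, (6) gives $D_t''=D_t'\,(1-\theta_{t-1}-\theta_t)$, so $|D_t''|\le|D_t'|$. The Poincaré inequality on an interval of length $d$ says that $\|f-\bar f\|\le(d/\pi)\|f'\|$, where $\bar f$ is the mean of $f$. Applied piece by piece, it yields
$$\|D_t'-\Pi D_t'\|\le\frac\Delta\pi\|D_t'\|.$$
Now write $\langle\xi,D_t'\rangle=\langle\Pi\xi,D_t'\rangle+\langle\xi,D_t'-\Pi D_t'\rangle$. Together with the first bound, this gives
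$$a_t\le\omega_t\sqrt{\Delta^3b_t/12},\qquad \omega_t=\min\Big\{1,\ \sqrt{1-r_t^{-2}}+\frac\Delta\pi\Big\}.\tag{9}$$

*Step 4: counting corners.* Cut $t$ removes $r_t-1$ corners and creates at most two. The curve $U_0$ has one corner and $U_n$ has at least one, so $\sum_tr_t\le3n$. By Jensen's inequality, the average of $1-r_t^{-2}$ is at most $8/9$. The triangle inequality in $\mathbb R^n$ then gives
$$\frac1n\sum_t\omega_t^2\le\min\Big\{1,\Big(\sqrt{\tfrac89}+\frac\Delta\pi\Big)^2\Big\}\le\min\Big\{1,\frac89(1+\Delta)\Big\}=:\Omega .$$
For the last inequality, expand the square when $\Delta\le1/8$. For larger $\Delta$ we have $\Omega=1$.

Finally, (8), (9) and Cauchy–Schwarz give
$$a^2\le\frac{\Omega\,n\Delta^3}{12}\sum_tb_t\le\frac{\Omega\tau}{24}\,(4M+a).$$
The ratio $a^2/(4M+a)$ increases with $a$, so (7) yields $M^3/(M+4)\le\Omega\tau/24$. Taking the supremum over schedules proves the claim. ∎

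### A.3 Proof of Theorem 5(b)

Put
$$\sigma=\frac{2\Delta}3,\qquad \gamma=\log\frac{\cosh(\Delta/4)}{\cosh(\Delta/12)} .$$
Then $\kappa=2\sigma\gamma$. Also $0<\gamma\le\Delta/6$, because $\log\cosh$ is 1-Lipschitz. For integers $i,j$, define windows and functions
$$G_j=\{\lambda:|\log\lambda-j\sigma|\le\Delta/2\},\qquad \ell_{i,j}(\lambda)=e^{-i\gamma}\sqrt\lambda\,\cosh\frac{\log\lambda-j\sigma}2 .$$
Each $\ell_{i,j}$ is affine in $\lambda$. The endpoint $\log\lambda=j\sigma\pm\Delta/2$ of $G_j$ lies in $G_{j\pm1}$, at log-distance $\Delta/6$ from its center. By the choice of $\gamma$,
$$\ell_{i,j}=\ell_{i-1,j\pm1}\quad\text{at that endpoint.}\tag{10}$$

*The schedule.* Let $T$ be the least even integer with $T\gamma\ge K$. In round $i=1,\dots,T$, cut every $G_j$ such that $j\equiv i\pmod 2$ and
$$\frac{|j|\sigma}2-\frac\Delta4<i\gamma<K+\Delta-\frac{|j|\sigma}2 .\tag{11}$$

*Its effect.* We claim that the curve $U$ after round $i$ satisfies, for every $j\equiv i\pmod2$,
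$$U\le\ell_{i,j}+(i+1)\gamma e^{-K}(1+\lambda)\quad\text{on }G_j.\tag{12}$$
Regard rounds $-1$ and $0$ as empty. For them the claim follows from $U_0\le\sqrt\lambda\le\ell_{i,j}$. For $i\ge1$ there are three cases. In each we use that cuts only lower the curve.

*Case I: $G_j$ is cut in round $i$.* By (10) and the claim for round $i-1$, inequality (12) holds at both endpoints of $G_j$. Its right side is affine, so it holds along the chord.

*Case II: the first inequality in (11) fails.* On $G_j$,
$$U_0(\lambda)/\sqrt\lambda=e^{-|\log\lambda|/2}\le e^{-|j|\sigma/2+\Delta/4}\le e^{-i\gamma}.$$
Hence $U\le U_0\le\ell_{i,j}$ there.

*Case III: the second inequality in (11) fails.* On $G_j$,
$$\frac{\ell_{i-2,j}(\lambda)}{\sqrt\lambda}\le e^{-i\gamma+2\gamma+\Delta/4}\le e^{-K+|j|\sigma/2-\Delta/4}\le e^{-K}\,\frac{1+\lambda}{\sqrt\lambda}.$$
Therefore $\ell_{i-2,j}-\ell_{i,j}=(1-e^{-2\gamma})\,\ell_{i-2,j}\le2\gamma e^{-K}(1+\lambda)$. The claim for round $i-2$ now gives (12).

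Apply (12) with $i=T$, $j=0$ and $\lambda=1$. Since $(T+1)\gamma\le K+3\gamma\le K+\Delta/2$, the final curve satisfies
$$U(1)\le e^{-K}(1+2K+\Delta).$$

*Its length.* Put $K'=K+5\Delta/4$. Condition (11) requires $|j|\sigma<K'$. For each such $j$, it admits at most $(K'-|j|\sigma)/(2\gamma)+1$ rounds of the right parity. Summing over $j$, the number of cuts is at most
$$\frac{K'^2/\sigma+K'}{2\gamma}+\frac{2K'}\sigma+1\ \le\ \frac{(K'+\sigma/2+2\gamma)^2}{2\sigma\gamma}\ \le\ \frac{(K+2\Delta)^2}\kappa=n .$$
Padding the schedule to length $n$ can only lower $U(1)$. ∎

### A.4 Proof of Theorem 5(c)

Taylor expansion gives $\kappa/\Delta^3\to1/27$ as $\Delta\to0$. The asymptotic formula then follows from (a) and (b).

Since $M^3/(M+4)\ge\min(M^3/8,M^2/2)$, part (a) also gives
$$M_n\le\max\{(\tau/3)^{1/3},\,(\tau/12)^{1/2}\}.\tag{13}$$
For $\Delta\le1$, the ratio $\kappa/\Delta^3$ is bounded away from zero. Part (b) therefore gives $M_n\ge c\sqrt\tau$ whenever $\tau\ge\tau_0$, for absolute constants $c,\tau_0>0$. It remains to show that $M_n\ge c'\min(1,\tau^{1/3})$ for an absolute $c'>0$. We use a random walk, as in the brick-wall stacks of [16].

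Fix an integer $J\ge1$. In round $i=0,\dots,2J^2-1$, cut the windows $[e^{(j-1)\Delta/2},e^{(j+1)\Delta/2}]$ with $|j|<J$ and $j\equiv i\pmod2$. This uses at most $2J^3$ cuts, and only one when $J=1$.

By the probabilistic meaning of cuts, the final curve is $U(\lambda)=\mathbb E\min(\lambda,\Lambda)$, where $(2/\Delta)\log\Lambda$ is the position of a nearest-neighbor walk after $2J^2$ steps. The walk starts at $0$, is absorbed at $\pm J$, and steps up with probability $1/(1+e^{\Delta/2})<1/2$. Its expected absorption time is
$$J\,\frac{\tanh(J\Delta/4)}{\tanh(\Delta/4)}\le J^2 .$$
By Markov's inequality, it is absorbed within $2J^2$ steps with probability at least $1/2$. Each path to $-J$ is at least as likely as its mirror image. Thus
$$-\log U(1)\ge1-U(1)=\mathbb E(1-\Lambda)_+\ge\tfrac14\big(1-e^{-J\Delta/2}\big).$$
Taking $J=\max\{1,\lfloor(n/2)^{1/3}\rfloor\}$ completes the proof. ∎

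### A.5 Proof of Theorem 6

(a) Write $\mathcal C^\delta=C_n^\delta\cdots C_1^\delta$. We first show that every curve $V$ satisfies
$$\mathcal C^0V\ge e^{-M_n}V.\tag{14}$$
Fix $\lambda'$. By (3), $V\ge V(\lambda')\,U_0(\cdot/\lambda')$. Apply $\mathcal C^0$ to both sides and evaluate at $\lambda'$. Dividing all windows by $\lambda'$ gives another schedule of length $n$, so the right side is at least $V(\lambda')e^{-M_n}$. This proves (14).

If $U^*\equiv0$, apply Lemma 3(b) with $V=0$. Otherwise $U^*>0$ everywhere by (3), and we take
$$V=\min(U_0,RU^*)\ge U^*.$$
On the windows $V=RU^*$, so (14) gives $\mathcal C^0V>U^*$ there. By continuity, this strict inequality holds on the compact set $F=\bigcup_tW_t^{\delta_0}$ for some $\delta_0>0$.

Chords vary continuously with their endpoints, and cuts do not increase uniform distances. Hence $\mathcal C^\delta V\to\mathcal C^0V$ uniformly as $\delta\to0$. For small $\delta\in(0,\delta_0)$ we thus have $\mathcal C^\delta V\ge U^*$ on $F$. Outside $F$, $\mathcal C^\delta V=V\ge U^*$. Lemma 3(b) gives the required sequence.

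(b) Take erasure data with $0<\varepsilon<e^{-M_n}$. By (a), applied with the factor $1/\varepsilon$, every schedule of length $n$ is feasible.

Choose $W_3,\dots,W_n$ whose cuts reduce $U_0$ to a value below $1/R$ at $\lambda=1$. Let $[a,b]\subset(0,\infty)$ contain these windows and the point $1$. Choose $W_1\subset(0,a)$ and $W_2\subset(b,\infty)$.

Suppose a fair sequence gives the first two decision-makers at most $R$ times their benchmarks. Then $\ell_1(\lambda_1)\le R\varepsilon\lambda_1$ and $\ell_2(\lambda_2)\le R\varepsilon$. Since $\ell_1(\lambda)/\lambda$ is nonincreasing and $\ell_2$ is nondecreasing, $V_2\le R\varepsilon U_0$ on $[a,b]$.

The remaining cuts use only values in $[a,b]$. Lemma 3(a) therefore gives
$$\varepsilon=U^*(1)\le V_n(1)\le R\varepsilon\,(C_n^0\cdots C_3^0U_0)(1)<\varepsilon,$$
a contradiction. ∎

### A.6 Proof of Proposition 7

Let $V_t^A$ be the curve of the file in group $A$, and let $\ell_t^A$ be the cost line of $\hat y_t$ in that group. Then $V_t^A\le\min(V_{t-1}^A,\ell_t^A)$. By (1) the cutoff rule is optimal, so
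$$\ell_t^H(u_t)\le V_{t-1}^H(u_t),\qquad \ell_t^L(v_t)\le V_{t-1}^L(v_t).$$
We show by induction that $V_t^A\le U_t+t\eta(1+\lambda)$ for both groups. This holds at $t=0$.

Assume it holds at $t-1$. Since $|\ell_t^H-\ell_t^L|\le\eta(1+\lambda)$, both lines are at most $U_{t-1}+t\eta(1+\lambda)$ at both endpoints of $W_t$. They are therefore at most $U_t+t\eta(1+\lambda)$ throughout $W_t$. Outside $W_t$ we have $U_t=U_{t-1}$, and the earlier bound suffices. Evaluating at $t=n$ and $\lambda=1$ proves the claim. ∎

### A.7 Proof of Proposition 8

*The policy.* The provider privately generates a classification $B$ whose two error rates equal $1/(1+e^m)$ in both groups. Each message depends only on $B$, earlier messages and fresh randomness. Let $\Lambda_t$ be the likelihood ratio of the messages so far, and release the score with odds $\beta_A\Lambda_t$. Then (1) holds.

The posterior probability of $Y=1$ is an increasing affine function of the posterior probability of $B=1$. As the latter ranges over $[0,1]$, the likelihood ratio ranges over $[e^{-m},e^m]$. By the splitting lemma [1], a belief about $B$ can be split into any two beliefs on either side of it. One message can therefore split $\Lambda_{t-1}$ into any two values in $[e^{-m},e^m]$ on either side of it.

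At time $t$, consider the enlarged window $W_t^\Delta$, of log-length $2\Delta$. If it lies inside $[e^{-m},e^m]$ and contains $\Lambda_{t-1}$, split $\Lambda_{t-1}$ to its endpoints. Otherwise disclose nothing.

The groups' decision rules differ only when $\Lambda_t\in[u_t,v_t)$. Under this policy, that event requires $|\log\Lambda_t|>m-2\Delta$. We bound its probability given each value of $Y$.

*The tail bound.* Let $M'$ be the value of $M_n$ for gap $2\Delta$. By (13), $M'\le(8\tau/3)^{1/3}\le1/8$. Condition on $Y=0$ and on the messages up to a time $s$. The ratios $\rho_t=\Lambda_t/\Lambda_s$ form a martingale produced by at most $n$ cuts of log-length $2\Delta$. Hence
$$\mathbb E|\rho_n-1|=2\big(1-\mathbb E\min(1,\rho_n)\big)\le2(1-e^{-M'})\le2M'.$$
By Doob's maximal inequality, with probability at least $1/2$ we have $|\rho_t-1|<4M'$ for all $s\le t\le n$. In that case $|\log\rho_t|\le8M'$ throughout.

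Restart this argument each time $\log\Lambda$ moves more than $8M'$ from its value at the last restart. A single step is at most $2\Delta$, and $8M'+2\Delta\le d:=14\tau^{1/3}$. Thus, for every integer $j\ge0$,
$$\mathbb P\Big(\max_{t\le n}|\log\Lambda_t|>jd\ \Big|\ Y=0\Big)\le2^{-j}.$$
Given $Y=1$, the same argument applies to the martingale $1/\rho_t$, because $\mathbb E[\,|1/\rho_n-1|\mid Y=1]=\mathbb E[\,|\rho_n-1|\mid Y=0]$.

If $m<d$, the stated bound exceeds one. Otherwise take $j=\lfloor m/d\rfloor-1$. Then $jd\le m-2\Delta$, so each disparity is at most $2^{-j}\le4\cdot2^{-m/d}$. ∎
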